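# Quantized Federated Learning under Unknown Outage Probabilities: Removing the Error Floor without Identifying the Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Wireless federated learning (FL) suffers from quantization error (QE) and transmission outage (TO). Wang, Xu, Shi and Chang analyzed both effects under log-normal shadowing and obtained a convergence bound with an error floor whenever the TO probabilities differ across clients. Existing remedies either know these probabilities or hear from the same clients repeatedly. We show that neither is necessary. Our scheme, FedMW, keeps the client procedure unchanged and weights each decoded update by a function of its received signal strength. With $K$ clients per round and $M$ rounds, the mean squared gradient is $O((KM)^{-1/2}+M^{-1})$ if the unknown TO probabilities lie in a known compact subinterval of $(0,1)$. It is $O((KM)^{-2/5}+M^{-1})$ if they are only known to be at most $1/2$. Neither bound depends on the number of clients. For large populations, we prove that no aggregation rule can improve the exponent $2/5$.

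**Keywords:** Federated learning, transmission outage, quantization error, shadowing, convergence rate, lower bound.

## 1 Introduction

In FL, an edge server trains a model from updates that mobile clients compute on their own data [2]. Under a delay constraint these updates must be quantized, and some are lost. Distant clients lose more packets, so their data are underrepresented.

Theorem 1 of [1] quantifies this effect for FedAvg. Its bound on the mean squared gradient contains the term
$$\tfrac{62}{11}\,\chi^2_{\boldsymbol\beta\|\mathbf p}\sum_i p_iD_i^2. \tag{1}$$
Here $D_i$ measures data heterogeneity, and the divergence compares the effective client weights with the intended weights $p_i$. This term does not decrease during training. It vanishes for equal TO probabilities, and the remaining bound then decays no faster than $M^{-1/3}$ in the number of rounds $M$. We ask whether (1) can be removed when, as in that theorem, the server uses neither the TO probabilities nor the clients' histories.

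### 1.1 Related Works

One line of work assumes that the TO probabilities are known. They can then be equalized by resource allocation [1], inverted during aggregation [3], or compensated by client selection [4].

A second line handles unknown probabilities through repeated participation. FedAU [5] estimates weights from each client's participation intervals. MIFA [6] stores each client's last update, while FedAWE [7] and FedSUM [8] keep state at the clients. These mechanisms give no correction when clients rarely return. For instance, the bound of [8] contains the longest absence of a client divided by $M$, which is of order one until every client has been seen. We know of no earlier guarantee for unknown, unequal TO probabilities that tends to zero uniformly in the population size.

Our tools have several precedents. Weighting with noisy covariates is studied in [9]. The duality between nearly unbiased weights and nearly indistinguishable mixtures is developed in [10]. Our main weight comes from a classical Wiener–Hopf factorization, and its square-root scaling is the "$\sqrt\epsilon$ law" of radiative transfer [11]. Combining estimators of different bias is multilevel Monte Carlo [12, 13], with lazy refreshing of expensive levels as in [14]. Our lower bound uses chain functions [15, 16], with the radial gates and weakly biased signs of [17].

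### 1.2 Contributions

1. **Weights that cancel unknown TO.** We construct a function of the received signal strength whose mean is within $\beta$ of one for every client with TO probability at most $1/2$. Its second moment is $O(\beta^{-2})$.
2. **Convergence without a floor.** Under the learning assumptions and channel model of [1], FedMW removes (1). The server stores logarithmically many vectors and never uses client identities.
3. **A converse.** The exponent $2/5$ is optimal among all randomized aggregation rules.

**Synopsis:** Section 2 gives the model and the algorithm. Section 3 states the convergence theorem, Section 4 states the converse, and Section 5 concludes. Proofs are in the appendices.

## 2 System model

### 2.1 Federated Learning Algorithm

The objective is $F=\sum_{i=1}^Np_iF_i$ on $\mathbb R^m$, where $(p_i)$ is a probability vector. In round $r$ the server fixes a model $w_r$ and sends it to $K$ clients drawn independently from $(p_i)$. A selected client starts at $w_r$ and takes $E$ SGD steps with batch size $b$ and learning rate $\gamma\ge0$. Different selections use independent randomness.

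### 2.2 Quantized Transmission

The client quantizes the sum of its $E$ mini-batch gradients. As in [1, Lemma 1], the quantizer is unbiased, and we let $J^2$ bound its mean squared error. Let $U$ be the quantized sum divided by $E$, and put
$$V=\frac{\sigma^2}{Eb}+\frac{J^2}{E^2},$$
where $\sigma^2$ bounds the variance of a sample gradient.

### 2.3 Transmission Outage and Link Margin

A packet sent at rate $R_i$ over bandwidth $W_i$ is decoded when its received SNR exceeds $2^{R_i/W_i}-1$. Following [1], the SNR in dB is a client-specific constant plus independent $\mathcal N(0,\sigma_{\rm dB}^2)$ shadowing. Define the *link margin*
$$y=\frac{[\mathrm{SNR}]_{\rm dB}-[2^{R_i/W_i}-1]_{\rm dB}}{\sigma_{\rm dB}}=\mu_i+Z,\qquad Z\sim\mathcal N(0,1).$$
The packet arrives exactly when $y>0$. The TO probability is therefore $q_i=Q(\mu_i)$, where $Q$ is the Gaussian tail function.

We assume that the server knows $\sigma_{\rm dB}$ and observes $y$ for each decoded packet. It does not know the distances, transmit powers or path-loss law, and hence does not know $\mu_i$ or $q_i$.

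### 2.4 Federated Learning with Margin Weights

A *weight* is a function $\omega:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$. It may take negative values. Write $\bar\omega(\mu)=\mathbb E\,\omega(\mu+Z)$. FedMW uses weights $\omega_0,\dots,\omega_\Lambda$ of increasing accuracy, with $\omega_{-1}=0$. For level $j$, rounds are grouped into blocks $[tn_j,(t+1)n_j)$, $t\in\mathbb Z$.

**Algorithm 1 (FedMW).** Set $w_r=w_0$ for $r\le0$. For $r=-\max_jn_j,\dots,M-1$:

1. Broadcast $w_r$ and collect the decoded pairs $(y,U)$.
2. For each level $j$, form
$$X_{j,r}=\frac1K\sum_{\text{decoded}}\big(\omega_j(y)-\omega_{j-1}(y)\big)U .$$
3. If $r\ge0$, let $\bar X_{j,r}$ be the average of $X_{j,t}$ over the last level-$j$ block that ended before round $r$. Set
$$v_r=\sum_{j=0}^\Lambda\bar X_{j,r},\qquad w_{r+1}=w_r-\alpha v_r .$$

The server keeps two vectors per level. There are no retransmissions, and rounds in which every packet is lost are counted.

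**Remark 1.** Success flags alone cannot remove the floor. Let $F_i(w)=Lw^2/2+s_iDw/2$ with $s_i=\pm1$, and let $q_i$ be $1/2$ or $1/4$ with equal probability. In one population, $s_i=1$ exactly when $q_i=1/2$. In another, $s_i$ is independent of $q_i$ and equals $1$ with probability $2/5$. In both, a new client delivers a positive sign with probability $1/4$ and a negative sign with probability $3/8$. As $N\to\infty$ the populations become indistinguishable, yet their gradients differ by $D/10$ everywhere.

## 3 Performance analysis

### 3.1 Assumptions

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $F(w_0)-\inf F\le\Delta$.

**Assumption 2.** Sample gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3.** $\|\nabla F_i(w)-\nabla F(w)\|\le D_i$ for all $w$. We put $D^2=\sum_ip_iD_i^2$.

The symbols $\lesssim$ and $C$ hide absolute constants unless a dependence is stated.

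### 3.2 Theoretical results

We first construct the weights. Say that $\omega$ has *bias $\beta$ and size $A$* on a range of TO probabilities if
$$|\bar\omega(\mu)-1|\le\beta,\qquad \mathbb E\,\omega(\mu+Z)^2\le A^2$$
whenever $Q(\mu)$ lies in that range.

**Lemma 1.** Let $0<q_{\min}\le q_{\max}<1$. For every $\beta\in(0,1]$ there is a weight of bias $\beta$ and size

- (a) $C\beta^{-1/4}$ on $[q_{\min},q_{\max}]$, with $C$ depending on the endpoints;
- (b) $C\beta^{-1}$ on $(0,1/2]$, with $C$ absolute;
- (c) $\beta^{-1}\exp(C\log^{3/4}(2/\beta))$ on $(0,q_{\max}]$, with $C$ depending on $q_{\max}$.

*Proof:* See Appendix A. ∎

Fix $\varepsilon>0$ and let $\Lambda=\lceil\log_2(16(1+D/\varepsilon))\rceil$. Choose $\omega_j$ of bias $2^{-j}$ and size $A_j$ on a range containing all $q_i$, with $A_0\le\dots\le A_\Lambda$. Define
$$S^2=D^2+V+\varepsilon^2,\qquad H=\Big(\sum_{j=0}^\Lambda(2^{-j}A_j^2)^{1/3}\Big)^3 .$$
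For a sufficiently large absolute constant $C_0$, set
$$n_j=\Big\lceil\frac{C_0S^2}{K\varepsilon^2}\,(2^jA_jH)^{2/3}\Big\rceil,\qquad \bar n=\sum_j2^{-j}n_j,\qquad \alpha=\frac1{100L\bar n}. \tag{2}$$

**Theorem 1.** Suppose that Assumptions 1–3 hold and $\gamma EL\le\varepsilon/(C_0S)$. If $M\ge\bar n\max\{100L\Delta/\varepsilon^2,\,2^\Lambda\}$, then Algorithm 1 uses at most $2M$ rounds and
$$\frac1M\sum_{r=0}^{M-1}\mathbb E\|\nabla F(w_r)\|^2\le7\varepsilon^2 . \tag{3}$$
Moreover, $\bar n\le2+C_0HS^2/(K\varepsilon^2)$.

*Proof:* See Appendix B. ∎

The channel enters only through $H$. By Lemma 1, $H$ is bounded in case (a) and is $O(1+D/\varepsilon)$ in case (b). Substitution gives the following.

**Corollary 1.** Let $\varepsilon^2\le L\Delta$ and $\varepsilon D\le L\Delta$. If all $q_i\le1/2$, then (3) is reached within a number of rounds of order
$$\frac{L\Delta}{\varepsilon^2}+\underbrace{\frac{L\Delta(D^2+V)}{K\varepsilon^4}}_{\text{sampling, SGD and QE}}+\underbrace{\frac{L\Delta\,D\,(D^2+V)}{K\varepsilon^5}}_{\text{unknown TO}} . \tag{4}$$
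If all $q_i\in[q_{\min},q_{\max}]$, the last term can be dropped, with a constant depending on the endpoints. If only $q_i\le q_{\max}<1$ is known, (4) holds with the extra factor $\exp(C\log^{3/4}(2+D/\varepsilon))$, where $C$ depends on $q_{\max}$.

We draw three conclusions.

- Every accuracy is attainable, however unequal the TO probabilities are. The rates $M^{-1/2}$ and $M^{-2/5}$ are faster than the rate that [1] obtains after equalizing them.
- The bounds do not involve $N$. They hold even if no client is ever selected twice.
- Both statistical terms have linear speedup in $K$, and QE enters only through $V$.

**Remark 2.** Theorem 1 uses the log-normal law and exact margins, which the convergence proof in [1] does not need. When clients return often, stateful methods such as [8] can also remove $D$ from the leading term. Our improvement over such methods concerns large populations.

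## 4 Fundamental Limit

We now show that the last term of (4) is necessary. A *local protocol* samples clients as in Section 2.1 and has the following powers.

- The server chooses its broadcasts and its output $\hat w$ by any randomized rule. It sees all identities and all margins, including those of lost packets.
- A client draws $Eb$ samples and evaluates their gradients at any points within distance less than $D/(16L)$ of the broadcast model. It has no channel information.
- The client sends an arbitrary message, which arrives exactly when $y>0$.

This class contains every aggregation rule for the clients of Section 2 with $E=1$ or $\gamma=0$.

The obstruction is a client attribute whose mean is nonzero but is almost invisible in decoded packets.

**Lemma 2.** Fix $q_{\max}\in(0,1)$. Let $\Xi(x)=C\log^5x$ if $q_{\max}\ge1/2$, and $\Xi(x)=\exp(C\log^{3/4}x)$ otherwise, where $C$ depends on $q_{\max}$. For every sufficiently small $\delta>0$, there are a random variable $\mu$ with $Q(\mu)\le q_{\max}$ and a function $h$ with $|h|\le1$ such that, for $y=\mu+Z$,
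$$\mathbb E\,h(\mu)=\delta,\qquad \chi:=\mathbb E\big[\mathbf 1_{y>0}\,\mathbb E[h(\mu)\mid y]^2\big]\le\delta^4\,\Xi(1/\delta).$$

*Proof:* See Appendix C. ∎

**Theorem 2.** Fix $q_{\max}\in(0,1)$. Let $p_i=1/N$, $J=0$ and
$$M_*=\frac{L\Delta D(D^2+V)}{K\varepsilon^5}.$$
There are $c,C>0$, depending only on $q_{\max}$, for which the following holds. Suppose that $\varepsilon\le c\min\{D,L\Delta/D\}$, $\log(KM_*)\le D/\varepsilon$ and $N\ge C(KM_*)^2$. Then, in a suitable dimension, every local protocol that uses
$$M\le\frac{c\,M_*}{\Xi(D/\varepsilon)\log(KM_*)}$$
rounds has $\mathbb E\|\nabla F(\hat w)\|^2>\varepsilon^2$ on some instance satisfying Assumptions 1–3 and $q_i\le q_{\max}$.

*Proof:* See Appendix D. ∎

Thus, for each fixed $q_{\max}$, the optimal number of rounds uniformly in $N$ is $\varepsilon^{-5+o(1)}$. For $q_{\max}=1/2$ and $J=0$, the last term of (4) is sharp in all its parameters up to logarithms.

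## 5 Conclusion

Received signal strength suffices to remove the bias caused by unequal TO. With a two-sided range for the TO probabilities, not knowing them costs only a constant factor over mini-batch SGD with reliable links. With an upper bound alone, the optimal convergence exponent is $2/5$. Open questions include closing the subpolynomial gap, handling unknown shadowing laws, and extending the converse to clients that move far from the broadcast model.

# Appendices

## A Proof of Lemma 1

Let $\phi$ be the standard normal density, and write $\hat g(\xi)=\int e^{\mathrm i\xi y}g(y)\,dy$.

### A.1 Proof of (a)

Suppose $|\mu|\le a$. Let $\tilde P_l$ be the orthonormal Legendre polynomials on $[0,\sqrt n]$. On this interval define
$$v=\sum_{l<n}\mathbb E[\tilde P_l(Z)]\,\tilde P_l .$$
Then $\int_0^{\sqrt n}vp=\mathbb E\,p(Z)$ for every polynomial $p$ of degree less than $n$. The standard Legendre polynomials satisfy $|P_l(t)|\le(2\max\{1,|t|\})^l$, and $\mathbb E(2+4|Z|/\sqrt n)^n\le6^n$. Hence $\|v\|_2\le C^n$.

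Take $\omega=v/\phi$ on $(0,\sqrt n]$ and zero elsewhere. Its size is at most $C_1^n$ for an absolute $C_1>1$. Also,
$$\bar\omega(\mu)-1=e^{-\mu^2/2}\Big(\int_0^{\sqrt n}v(y)e^{\mu y}dy-\mathbb Ee^{\mu Z}\Big).$$
The Taylor terms of degree less than $n$ cancel. The remainder of $e^x$ is at most $|x|^ne^{|x|}/n!$, so the bias is at most $(C_a/\sqrt n)^n$. This is at most $C_1^{-4n}$ for $n\ge n_0(a)$. The least such $n$ with $C_1^{-4n}\le\beta$ proves (a).

### A.2 Proof of (b)

**Factorization.** Let $k\ge2$, $\eta=e^{-k^2/2}$ and
$$\ell(\xi)=\log\big(1+\hat\phi(\xi)/\eta\big)=\log\big(1+e^{(k^2-\xi^2)/2}\big).$$
This is the transform of a real even Schwartz function. Let $g$ be the restriction of that function to $(0,\infty)$, so that $\ell=\hat g+\overline{\hat g}$. Define
$$\kappa=\sum_{n\ge1}\frac{(-g)^{*n}}{n!}.$$
The series converges in $L^1((0,\infty),(1+y)dy)$. Let $\nu$ be the signed measure consisting of a unit atom at zero and the density $\kappa$. Then $\hat\nu=e^{-\hat g}$, and
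$$(1+\hat\phi/\eta)\,\hat\nu=e^{\overline{\hat g}}$$
is the transform of a measure on $(-\infty,0]$. Therefore
$$\phi*\nu=-\eta\kappa\quad\text{a.e. on }(0,\infty). \tag{5}$$
Since $\operatorname{Re}\hat g=\ell/2$, we also have
$$\varrho:=\nu(\mathbb R)=\sqrt{\frac{\eta}{1+\eta}},\qquad \varrho^2\le|\hat\nu(\xi)|^2\le\min\{1,e^{(\xi^2-k^2)/2}\}. \tag{6}$$

**Norm bounds.** We have
$$0\le\ell\le\min\{1+k^2/2,\ e^{(k^2-\xi^2)/2}\},\qquad |\ell'|\le|\xi|\min\{1,e^{(k^2-\xi^2)/2}\}.$$
By Plancherel's theorem, $\|\hat g\|_2^2\le\|\ell\|_2^2\lesssim k^5$ and $\|\hat g'\|_2^2\le\|\ell'\|_2^2\lesssim k^3$. Because $\hat\kappa=e^{-\hat g}-1$ and $\operatorname{Re}\hat g\ge0$,
$$|\hat\kappa|\le\min\{2,|\hat g|\},\qquad|\hat\kappa'|=|\hat\nu||\hat g'|.$$
It follows that
$$\int_0^\infty(1+y^2)\kappa(y)^2dy\lesssim k^5 . \tag{7}$$

Let $\tau(y)=\int_y^\infty\kappa$ for $y\ge0$, and $\tau(y)=0$ otherwise. Then $\hat\tau(\xi)=(\hat\nu(\xi)-\varrho)/(\mathrm i\xi)$. By (6),
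$$\int_{|\xi|\ge1}|\hat\tau|^2\le4\int_{|\xi|\ge1}\frac{|\hat\nu|^2}{\xi^2}\lesssim\frac1k .$$
By Hardy's inequality and (6),
$$\int_{-1}^1|\hat\tau|^2\le4\int_{-1}^1|\hat\kappa'|^2\lesssim\eta k^3\lesssim\frac1k .$$

Next, $|\tau(0)|=1-\varrho\le1$. For $|\xi|\ge1$, the transform of $\tau(y)-\tau(0)e^{-y}\mathbf 1_{y\ge0}$ has modulus at most $|\hat\kappa|/|\xi|+\xi^{-2}$. Its $L^1$ norm is therefore $O(\log k)$: use $|\hat\kappa|\le2$ for $1\le|\xi|\le k^5$, and Cauchy–Schwarz elsewhere. Plancherel's theorem and Fourier inversion give
$$\|\tau\|_2^2\lesssim1/k,\qquad\|\tau\|_\infty\lesssim\log k . \tag{8}$$

**The weight.** For $y>0$, set
$$\omega(y)=\frac{\nu([0,y])}{\varrho}=1-\frac{\tau(y)}\varrho .$$
Then $\bar\omega(\mu)=\varrho^{-1}\int_{-\infty}^\mu\phi*\nu$. By (5),
$$\bar\omega(\mu)-1=\eta\,\tau(\mu)/\varrho\qquad(\mu\ge0). \tag{9}$$
By (8), the bias on $\mu\ge0$ is at most $C\sqrt\eta\log k$, and the second moment is at most $C/(k\eta)$.

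Choose $k$ so that the first bound equals $\beta$, or take $k=2$ if that already suffices. The second moment is then $O(\beta^{-2})$, since $\log^2k/k$ is bounded.

### A.3 Proof of (c)

Keep the same weight, and let $B=1+\|\omega\|_\infty\lesssim\eta^{-1/2}\log k$. The function $\bar\omega-1$ is entire, and
$$|\bar\omega(z)-1|\le Be^{(\operatorname{Im}z)^2/2}.$$
Its modulus is thus at most $B/\eta$ on $|z|=k$. By (9), it is at most $B\eta$ on $[0,k]$.

The map $\zeta=\sqrt{z/k}$ sends the disc slit along $[0,k]$ to the upper unit half-disc. There the harmonic measure of the arc is
$$\frac2\pi\arctan\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2},$$
which is at most $2|\zeta|$ for $|\zeta|\le1/2$. The maximum principle for $\log|\bar\omega-1|$ gives
$$|\bar\omega(z)-1|\le B\eta\,\exp\big(2k^{3/2}|z|^{1/2}\big)\qquad(|z|\le k/4). \tag{10}$$

For fixed $a>0$ and large $k$, the bias on $\mu\ge-a$ is therefore at most $\sqrt\eta\exp(C_ak^{3/2})$. Equating this with $\beta$ gives $k^2=O_a(\log(2/\beta))$. The size is $O(\eta^{-1/2})$, which proves (c) for small $\beta$. Enlarging the constant covers the remaining $\beta$. ∎

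## B Proof of Theorem 1

### B.1 One upload

Let $\vartheta=\gamma EL\le1/2$. Fix a client $i$ and a broadcast model $w$, and write
$$U=\nabla F_i(w)+e_1+e_2 .$$
Here $e_1$ collects the SGD and quantization errors. It has mean zero and second moment at most $V$. The term $e_2$ is the average of $\nabla F_i(\cdot)-\nabla F_i(w)$ over the local iterates.

Let $a$ be the largest root mean square distance of a local iterate from $w$. Summing the local steps gives
$$a\le\gamma E(\|\nabla F_i(w)\|+\sqrt V)+\vartheta a .$$
Since $\mathbb E\|e_2\|^2\le L^2a^2$, we obtain
$$\|\mathbb EU-\nabla F_i(w)\|\le2\vartheta(\|\nabla F_i(w)\|+\sqrt V),\qquad \mathbb E\|U\|^2\le8(\|\nabla F_i(w)\|^2+V). \tag{11}$$

### B.2 One level

Define
$$h_j(w)=\sum_ip_i\big(\bar\omega_j(\mu_i)-\bar\omega_{j-1}(\mu_i)\big)\nabla F_i(w).$$
The differences in parentheses have modulus at most $3\cdot2^{-j}$. Thus $h_j$ is $3\cdot2^{-j}L$-Lipschitz, which is why accurate levels can be refreshed rarely.

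Given the client, the margin is independent of $U$. Also, $\sum_ip_i\|\nabla F_i\|^2\le\|\nabla F\|^2+D^2$. By (11),
$$X_{j,t}=h_j(w_t)+d_{j,t}+\zeta_{j,t},$$
where $(\zeta_{j,t})_t$ is a martingale difference sequence. With $Y_t=\mathbb E\|\nabla F(w_t)\|^2+S^2$,
$$\mathbb E\|d_{j,t}\|^2\lesssim4^{-j}\vartheta^2Y_t,\qquad\mathbb E\|\zeta_{j,t}\|^2\lesssim A_j^2Y_t/K . \tag{12}$$
All second moments are finite, by induction on $t$.

### B.3 Proof of the convergence rate

For a random sequence, write $\|a\|_M^2=\frac1M\sum_{r=0}^{M-1}\mathbb E\|a_r\|^2$. Put $G=\|\nabla F(w_\cdot)\|_M$ and $e_r=v_r-\nabla F(w_r)$.

We have $n_j\le2^j\bar n\le M$, so the total number of rounds is at most $2M$. Since $\|\nabla F(w_0)\|^2\le2L\Delta$,
$$\frac{n_j}{M}\|\nabla F(w_0)\|^2\le2^j\varepsilon^2\lesssim S^2 .$$
Consequently,
$$\frac1M\sum_{t=-n_j}^{M-1}Y_t\lesssim G^2+S^2 . \tag{13}$$

We split $e$ into four parts and bound the $\|\cdot\|_M$ norm of each. Every $X_{j,t}$ is used in at most $n_j$ server steps.

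- **Bias.** The levels telescope, so $\sum_jh_j(w_r)-\nabla F(w_r)$ has norm at most $2^{-\Lambda}(G+D)\le(G+\varepsilon)/16$.
- **Staleness.** If round $t$ is used at level $j$ in round $r$, then $\|w_r-w_t\|\le\alpha\sum_{l=1}^{2n_j}\|v_{r-l}\|$, where $v_r=0$ for $r<0$. The terms $h_j(w_t)-h_j(w_r)$ therefore contribute at most $6\alpha L\bar n\|v\|_M\le(G+\|e\|_M)/16$.
- **Local drift.** By Jensen's inequality, (12) and (13), the terms $d_{j,t}$ contribute at most $C\vartheta(G+S)$.
- **Noise.** By martingale orthogonality within each block, (12), (13) and (2), the terms $\zeta_{j,t}$ contribute at most
$$C(G+S)\sum_j\frac{A_j}{\sqrt{Kn_j}}\le\frac{C(G+S)\,\varepsilon}{\sqrt{C_0}\,S}.$$

The constants $C$ do not depend on $C_0$, and $\varepsilon\le S$. For large $C_0$, each of the last two contributions is at most $(G+\varepsilon)/16$. Adding the four parts gives $\|e\|_M\le(G+\varepsilon)/3$.

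Since $\alpha\le1/L$, smoothness gives
$$F(w_{r+1})\le F(w_r)-\tfrac\alpha2\|\nabla F(w_r)\|^2+\tfrac\alpha2\|e_r\|^2 .$$
Summing yields $G^2\le2\varepsilon^2+\|e\|_M^2$. Thus $G\le\sqrt2\,\varepsilon+(G+\varepsilon)/3$, which implies (3). The bound on $\bar n$ follows by summing (2). ∎

## C Proof of Lemma 2

We reuse the measure $\nu$ of Appendix A.2. By (7), its total variation is at most $B_k=Ck^{5/2}$. Choose $k$ so that $\varrho/(2B_k)=\delta$. Then $k^2\lesssim\log(1/\delta)$ and $\eta\lesssim\delta^2k^5$.

Let $a=\max\{0,Q^{-1}(q_{\max})\}$, and let $\nu_a$ be $\nu/(2B_k)$ shifted right by $a$. Complete $|\nu_a|$ to a probability measure $P$ by adding a multiple of the density $(1+(\mu-a)^2)^{-1}$ on $[a,\infty)$. The added mass is at least $1/2$, so $(\phi*P)(y)\ge c_a/(1+y^2)$ for $y>0$.

Take $\mu\sim P$ and $h=d\nu_a/dP$. Then $|h|\le1$ and $\mathbb Eh(\mu)=\delta$. By (5) and (7),
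$$\chi=\int_0^\infty\frac{(\phi*\nu_a)^2}{\phi*P}\le C_a\Big(\eta^2+\int_{-a}^0(\phi*\nu)^2\Big).$$
For $a=0$, this is $O(\delta^4k^{10})$, as claimed.

For $a>0$, recall that $\phi*\nu=\varrho\,\bar\omega'$. Cauchy's estimate and (10) bound its modulus on $[-a,0]$ by $\eta\exp(C_ak^{3/2})$. This gives the second form of $\Xi$. ∎

## D Proof of Theorem 2

### D.1 A chain function

Let $x=(x_1,\dots,x_R)$ with $x_j\in\mathbb R^d$, and start at $x=0$. Draw independent uniform vectors $u_j\in\{\pm d^{-1/2}\}^d$. Put
$$\rho(x_j)=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad z_j=\langle u_j,\rho(x_j)\rangle,\qquad z_0=1 .$$
The map $\rho$ is $1$-Lipschitz and has a bounded second derivative. Fix smooth monotone functions $\Psi,\Gamma:\mathbb R\to[0,1]$ such that

- $\Psi=0$ on $(-\infty,3/8]$ and $\Psi=1$ on $[1/2,\infty)$;
- $\Gamma=1$ on $(-\infty,1/8]$ and $\Gamma=0$ on $[1/4,\infty)$.

Define
$$f(x)=-\sum_{j=1}^R\Psi(z_{j-1})(1+z_j)+\frac12\sum_{j=1}^R(\|x_j\|-1)_+^2,\qquad \Theta_j(x)=\Psi(z_{j-1})\prod_{l\ge j}\Gamma(z_l).$$
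Only neighboring blocks interact in $f$, so it is $O(1)$-smooth. Also, $f(0)-\inf f\le2R$. We need three further properties.

**(P1)** *If $z_R<1/2$, then $\|\nabla f(x)\|\ge2g_0$ for an absolute $g_0>0$.*

Take the first $j$ with $z_j<1/2$, and put $t=\|x_j\|$. The gradient in block $j$ is
$$-\lambda\,\rho'(x_j)u_j+(t-1)_+x_j/t,\qquad1\le\lambda\le C .$$
The Jacobian $\rho'$ has radial eigenvalue $(1+t^2)^{-3/2}$ and tangential eigenvalue $(1+t^2)^{-1/2}$. If $t\ge C+2$, the gradient has norm at least one. Suppose that $t<C+2$.

If $t\le1$ or $\langle u_j,x_j\rangle\le0$, the two displayed vectors have nonnegative inner product. The norm is then at least $(1+t^2)^{-3/2}$. Otherwise, $z_j<1/2$ forces $0<\langle u_j,x_j\rangle/t<1/\sqrt2$. The tangential component then has norm at least $(2+2t^2)^{-1/2}$.

**(P2)** *On any open ball of radius $1/16$, at most one $\Theta_j$ is not identically zero.*

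If $\Theta_j>0$ somewhere in the ball, then $z_{j-1}>1/4$ throughout it. Hence $\Theta_l=0$ there for all $l<j$.

**(P3)** *The value, gradient and Hessian of $\sum_j\Theta_j\langle a_j,\rho(x_j)\rangle$ have norm $O(\max_j\|a_j\|)$.*

By (P2), it suffices to bound the derivatives of one product $\prod_l\Gamma_l$, where $\Gamma_l=\Gamma(z_l)$. Since $1-\Gamma\ge0$ has a bounded second derivative, $\Gamma'^2\lesssim1-\Gamma$. The squared gradient norm and the squared Frobenius norm of the off-diagonal Hessian blocks are therefore at most constants times
$$\sum_l(1-\Gamma_l)\prod_{n\ne l}\Gamma_n\qquad\text{and}\qquad\sum_{l<l'}(1-\Gamma_l)(1-\Gamma_{l'})\prod_{n\ne l,l'}\Gamma_n ,$$
respectively. These are the probabilities of exactly one and exactly two failures in independent trials, so both are at most one. The diagonal Hessian blocks are bounded.

### D.2 The clients

For a parameter $A$, apply Lemma 2 with $\delta=\sqrt d/A$. Given the $u_j$, generate the clients independently as follows. Draw $\mu_i$ from the law in that lemma. Independently for each $j$, draw a uniform coordinate $c$ and a sign $s$ with conditional mean $\sqrt d\,u_{j,c}\,h(\mu_i)$. Let $a_{ij}$ be $As$ times the $c$-th basis vector. Then $\|a_{ij}\|=A$ and $\mathbb E[a_{ij}\mid u]=u_j$.

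A sample is a coin $\xi\sim\mathrm{Bernoulli}(\theta)$, where $\theta=D^2/(D^2+\sigma^2)$. Its loss is
$$f_i(x,\xi)=f(x)-\sum_j\Theta_j(x)\Big\langle\frac\xi\theta\,a_{ij}-u_j,\ \rho(x_j)\Big\rangle. \tag{14}$$
Let $f_i=\mathbb E_\xi f_i(\cdot,\xi)$ and $\bar f=\frac1N\sum_if_i$. By (P3), there is an absolute $C_2$ such that, for $A\ge1$,

- $f_i$ is $C_2A$-smooth and bounded below;
- $\|\nabla f_i-\nabla\bar f\|\le C_2A$;
- the sample gradient has variance at most $C_2^2A^2(1-\theta)/\theta$.

The empirical means $\bar a_j$ satisfy $\mathbb E\sum_j\|\bar a_j-u_j\|^2\le RA^2/N$. If $N\ge CRA^2$, then (P3) and Markov's inequality show that, with probability at least $7/8$,
$$|\bar f-f|\le1\quad\text{and}\quad\|\nabla\bar f-\nabla f\|\le g_0\quad\text{everywhere}. \tag{15}$$

Now set
$$\varepsilon'=\frac{2\varepsilon}{g_0},\qquad A=\frac D{C_2\varepsilon'},\qquad R=\Big\lfloor\frac{L\Delta}{4\varepsilon'D}\Big\rfloor,\qquad d=\lceil C_3\log(KM_*)\rceil,$$
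with $C_3$ a large absolute constant. Define $F_i(w)=(\varepsilon'D/L)f_i(Lw/D)$, and scale the sample losses in the same way.

The hypotheses of the theorem ensure that $R\ge1$, $A\ge1$, $\delta$ is small and $N\ge CRA^2$. On the event (15), Assumptions 1–3 hold with $D_i=D$. On that event, (P1) also gives
$$z_R<1/2\ \Longrightarrow\ \|\nabla F\|\ge2\varepsilon . \tag{16}$$
In the $x$ coordinates, a client's queries stay in the open ball of radius $1/16$ about the broadcast point.

### D.3 Progress along the chain is slow

With probability at least $7/8$, no client is selected twice. Condition on this event, which is independent of the instance. The selected clients are then independent given $u$.

Put
$$\theta'=\min\{1,Eb\theta\},\qquad n=\frac d{1024\,\theta'\delta^4\,\Xi(1/\delta)} .$$
We have $1/\theta'\ge(1+V/D^2)/2$ and $1/\delta\le D/\varepsilon$. Hence
$$\frac{Rn}K\gtrsim\frac{M_*}{d\,\Xi(D/\varepsilon)},$$
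so $M<Rn/K$ if $c$ is small. Divide the rounds into phases of length $1+\lfloor n/K\rfloor$. Regard the output as broadcast number $M+1$. It belongs to one of the first $R$ phases.

Consider a reference experiment with the same randomness. During phase $p$, replace $\Psi(z_l)$ by $0$ and $\Gamma(z_l)$ by $1$ in (14), for every $l\ge p$. The two terms containing $u_p$ cancel. The modified loss then involves only $u_1,\dots,u_{p-1}$ and $a_{i1},\dots,a_{ip}$.

Property (P2) still holds. A client's message therefore depends on at most one vector $a_{ij}$. The index $j\le p$ is determined, before the client is drawn, by the broadcast point and $u_1,\dots,u_{p-1}$.

We can thus generate the reference experiment from one list of observations for each stage $j$. An entry contains the margin $y$ and the $Eb$ coins. It also contains $a_{ij}$ if $y>0$ and some coin equals one. Given $u$, all entries are independent, and the law of list $j$ depends only on $u_j$. Clients that meet no $\Theta_j$ can be simulated with independent randomness.

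Fix a broadcast in phase $p$ and a stage $l\ge p$. This broadcast depends on $u_l$ only through the first $\lfloor n\rfloor$ entries of list $l$. Let $\mathbb P_0$ be the law under which the signs in those entries are fair. Under $\mathbb P_0$ the broadcast is independent of $u_l$, so Hoeffding's inequality gives
$$\mathbb P_0(z_l>1/16)\le e^{-d/512}.$$

The likelihood ratio of one entry is $1+s\sqrt d\,u_{l,c}\,\mathbb E[h(\mu)\mid y]$ when its sign is visible, and $1$ otherwise. For every $u_l$, its second moment under $\mathbb P_0$ is at most $1+\theta'\chi$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb P(z_l>1/16)\le\big(e^{-d/512}e^{n\theta'\chi}\big)^{1/2}\le e^{-d/2048}.$$

For large $C_3$, we have $(M+1)Re^{-d/2048}\le1/8$. So, with probability at least $7/8$, every broadcast in every phase $p$ has $z_l\le1/16$ for all $l\ge p$. These $z_l$ are then below $1/8$ throughout the clients' balls, where the modified and true losses agree. By induction on the round, the two experiments coincide. In particular, the true output has $z_R\le1/16$.

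Altogether, with probability at least $5/8$, the instance satisfies (15) and, by (16), $\|\nabla F(\hat w)\|\ge2\varepsilon$. Hence some fixed admissible instance has $\mathbb E\|\nabla F(\hat w)\|^2\ge\frac58\cdot4\varepsilon^2>\varepsilon^2$. ∎
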